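\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\al}{\alpha}
\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}
\newcommand{\vc}{\mathbf c}
\newcommand{\vd}{\mathbf d}
\newcommand{\vg}{\mathbf g}
\newcommand{\vp}{\mathbf p}
\newcommand{\vr}{\mathbf r}
\newcommand{\vw}{\mathbf w}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vz}{\mathbf z}

\begin{document}

\title{Oracle Tractability of Skew Bisubmodular Functions by Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huber and Krokhin proved that a value oracle suffices to minimise a skew bisubmodular function in polynomial time. We give a short proof which relies on no outside result. It consists of an algorithm that keeps a list of chains and repeatedly applies bubble sort to them, ignoring near-ties.
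\end{abstract}

\section{Introduction}

Many problems in combinatorial optimisation ask for a minimiser of a function $D^n\to\QQ$, with $D$ finite, to which one has access only through its values. Classes of functions for which this takes polynomial time are called {\em oracle-tractable}. The classical cases are the submodular functions \cite{GLS81}, where $|D|=2$, and the bisubmodular functions \cite{Qi}, where $|D|=3$. The more general {\em skew bisubmodular} functions arose in the classification of valued constraint satisfaction problems on three elements \cite{HKP}, and Huber and Krokhin \cite{HK} proved that they too are oracle-tractable.

The known proofs are of two kinds. The first applies the ellipsoid method to a Lov\'asz extension. Convexity of the extension is obtained in \cite{HK} by uncrossing probability distributions, and by Fujishige, Tanigawa and Yoshida \cite{FTY} from a greedy algorithm. The second kind, due to Fujishige and Tanigawa \cite{FT}, is combinatorial but much longer. It extends the flow-based scaling algorithms of \cite{IFF,FI}.

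Our algorithm needs no convex extension, ellipsoid method, flows or Gaussian elimination. It rests on two lemmas. Lemma~\ref{lem:greedy} says that interpolating the function linearly along a chain gives a lower bound. This fact is from \cite{FTY}, and goes back to \cite{Edmonds} in the submodular case. We prove it in a few lines by taking a join twice, as in persistency arguments \cite{Kolmogorov}. Lemma~\ref{lem:sort} says that sorting a chain {\em approximately} moves this lower bound in a direction well aligned with the sorting vector. To our knowledge this step is new.

The framework around the lemmas is borrowed. Improving an average of greedy vectors by exchanges goes back to Cunningham \cite{Cunningham}. Scaling, adjacent swaps and sign changes are used in \cite{IFF,FI,FT}. Iwata and Orlin \cite{IO} avoid flows in the submodular case by means of a quadratic potential and a gap between coordinates. Our potential is a standard smoothing \cite{Nesterov}.

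\subsection{Notation and Definition}

Fix $\al\in(0,1]$, and let $D:=\{-\al,0,1\}$ and $[n]:=\{1,\dots,n\}$. The only strict relations of the partial order on $D$ are $0\prec 1$ and $0\prec-\al$. For comparable $a,b\in D$, let $a\wedge_0 b$ be the smaller one and $a\vee_0 b=a\vee_1 b$ the larger one. For $\{a,b\}=\{-\al,1\}$, let $a\wedge_0 b=a\vee_0 b=0$ and $a\vee_1 b=1$. On $D^n$, the order and the operations act coordinate by coordinate. The norm $\|\cdot\|$ is Euclidean.

\begin{definition}[\cite{HKP}]
We call $f:D^n\to\RR$ {\em $\al$-bisubmodular} if every pair $\va,\vb\in D^n$ satisfies
\begin{equation}\label{eq:def}
f(\va\wedge_0\vb)+\al f(\va\vee_0\vb)+(1-\al)f(\va\vee_1\vb)\le f(\va)+f(\vb).
\end{equation}
\end{definition}

Constant functions and coordinate functions satisfy \eqref{eq:def} with equality. Subtracting an affine function therefore preserves $\al$-bisubmodularity.

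\subsection{Result}

\begin{theorem}[Huber and Krokhin \cite{HK}]\label{thm:main}
A minimiser of an $\al$-bisubmodular function $f:D^n\to\QQ$ can be computed from a value oracle in time polynomial in $n$.
\end{theorem}

An algorithm has to read the oracle's answers. As usual for convex optimisation with oracles \cite{GLS88}, on which \cite{HK} relies, a bound on their length is given and is either polynomial in $n$ or counted as part of the input size. If $\al$ is irrational, exact arithmetic with $\al$ is taken to be available, as it must be to evaluate the extension in \cite{HK}.

\begin{proof}
The algorithm is given in Section~\ref{sec:alg}, and Proposition~\ref{prop:alg} shows that it is correct and polynomial.
\end{proof}

The theorem can also be read as bounding the number of oracle calls and arithmetic operations regardless of the length of the values. Section~\ref{sec:arith} deduces this version directly from Lemma~\ref{lem:greedy}. There, and only there, we use the ellipsoid method.

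\section{Greedy Vectors for Skew Bisubmodular Functions}

From now on $f:D^n\to\QQ$ is $\al$-bisubmodular, normalised so that $f(\mathbf 0)=0$, and $f^*$ is its minimum. By a {\em chain} we always mean a maximal chain $\mathbf 0=\vc_0\prec\dots\prec\vc_n$ in $D^n$. It is described by the pairs $(i_1,s_1),\dots,(i_n,s_n)$, where $\vc_j$ arises from $\vc_{j-1}$ by changing coordinate $i_j$ from $0$ to $s_j\in\{-\al,1\}$.

\begin{definition}[Greedy Vector]
The {\em greedy vector} $\vg_C\in\RR^n$ of a chain $C$ has the entry $(f(\vc_j)-f(\vc_{j-1}))/s_j$ in coordinate $i_j$. Thus $\ip{\vg_C}{\vc}=f(\vc)$ for all $\vc\in C$.
\end{definition}

\begin{lemma}\label{lem:greedy}
For every chain $C$ and every $\va\in D^n$ we have $\ip{\vg_C}{\va}\le f(\va)$.
\end{lemma}

\begin{proof}
The function $h:=f-\ip{\vg_C}{\cdot}$ is $\al$-bisubmodular and vanishes on $C$. We show by induction on $j$ that $h$ has a minimiser $\va\succeq\vc_j$. The case $j=0$ is trivial, and the case $j=n$ gives $\min h=h(\vc_n)=0$, as required.

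Let $\va\succeq\vc_{j-1}$ be a minimiser with $\va\not\succeq\vc_j$. Then $\va\wedge_0\vc_j=\vc_{j-1}$, so \eqref{eq:def} reads
$$\al h(\va\vee_0\vc_j)+(1-\al)h(\va\vee_1\vc_j)\le h(\va).$$
As $\al>0$, the vector $\va\vee_0\vc_j$ is a minimiser too. It differs from $\va$ only in coordinate $i_j$, where either $0$ has become $s_j$ or a non-zero entry has become $0$. At most two such steps give a minimiser above $\vc_j$.
\end{proof}

\subsection{Approximate Sorting}

Put $\gamma:=1/(n+1)$ and $\kappa:=\al^2\gamma^2/2$. Given $\vx\in[-\al,1]^n$, let
$$\tau_i:=\max\{x_i,-x_i/\al\}\in[0,1].$$
The {\em keys} of a chain are $t_j:=x_{i_j}/s_j$ for $j\in[n]$, together with $t_{n+1}:=0$. If $s_jx_{i_j}\ge0$ then $t_j=\tau_{i_j}$, and otherwise $t_j\le-\al\tau_{i_j}$.

\begin{lemma}\label{lem:sort}
For every $\vx\in[-\al,1]^n$ there is a $\vw\in D^n$, with $w_i=x_i$ whenever $x_i\in\{-\al,1\}$, such that every chain $C$ can be turned into a chain $C'$ with
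\begin{equation}\label{eq:angle}
\vw\in C'\qquad\mbox{and}\qquad \ip{\vg_{C'}-\vg_C}{\vx}\ge\kappa\,\|\vg_{C'}-\vg_C\|.
\end{equation}
Both $\vw$ and $C'$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
The numbers $\tau_i$ cut $[0,1]$ into at most $n+1$ pieces, so some interval $(\theta,\theta+\gamma)\subseteq[0,1]$ contains none of them. Let $w_i:=x_i/\tau_i\in\{-\al,1\}$ if $\tau_i>\theta$, and $w_i:=0$ otherwise. If $x_i\in\{-\al,1\}$, then $\tau_i=1$ and $w_i=x_i$.

{\bf Sorting:} Start from $C$. As long as some $j\in[n]$ has $t_{j+1}-t_j\ge\al\gamma^2$, take the least such $j$. If $j<n$, swap the pairs $(i_j,s_j)$ and $(i_{j+1},s_{j+1})$. If $j=n$, replace $s_n$ by the other element of $\{-\al,1\}$. A replacement makes a negative key positive, so there are at most $n$ replacements. Each swap removes an inversion among the keys, so there are at most $\binom n2$ swaps in a row. Let $C'$ be the final chain.

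{\bf The inequality:} A step at $j$ changes no element of the chain except $\vc_j$. In the notation from before the step, the change $\vd$ of the greedy vector thus satisfies $\ip{\vd}{\vc_k}=0$ for $k\ne j$. Moreover $\mu:=-\ip{\vd}{\vc_j}\ge0$, by Lemma~\ref{lem:greedy} for the new chain. So $\vd$ has the entry $-\mu/s_j$ at $i_j$, the entry $\mu/s_{j+1}$ at $i_{j+1}$ if $j<n$, and zeros elsewhere. Hence $\|\vd\|\le2\mu/\al$ and
$$\ip{\vd}{\vx}=\mu(t_{j+1}-t_j)\ge\al\gamma^2\mu\ge\kappa\|\vd\|.$$
Sum over all steps and apply the triangle inequality.

{\bf The common element:} The keys of $C'$ satisfy $t_j>t_k-\al\gamma$ for all $j<k\le n+1$. Suppose that $w_{i_k}\ne0$, so $\tau_{i_k}\ge\theta+\gamma$. Comparing with $t_{n+1}$ gives $t_k>-\al\gamma\ge-\al\tau_{i_k}$. This forces $t_k=\tau_{i_k}$, that is, $s_k=w_{i_k}$. For every $j<k$ we then have $\tau_{i_j}\ge t_j>t_k-\gamma\ge\theta$, so $w_{i_j}\ne0$. Thus the non-zero coordinates of $\vw$ come first in $C'$ and have the right signs, which means that $\vw\in C'$.
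\end{proof}

\subsection{Minimisation by Sorting}\label{sec:alg}

The algorithm keeps an average $\vy$ of greedy vectors and sorts the underlying chains. If this moves $\vy$ appreciably, the lower bound on $f^*$ given by $\vy$ can be improved. If it does not, the common element $\vw$ nearly attains that bound.

We measure the bound by the potential
$$\Phi_\delta(\vy):=\min_{\vz\in[-\al,1]^n}\left(\ip{\vy}{\vz}+\tfrac\delta2\|\vz\|^2\right),\qquad\delta>0.$$
Taking for $\vz$ a minimiser of $f$, we get from Lemma~\ref{lem:greedy} that
\begin{equation}\label{eq:upper}
\Phi_\delta(\vy)\le f^*+n\delta/2 .
\end{equation}
The minimum defining $\Phi_\delta(\vy)$ is attained at the point $\vx$ whose coordinate $x_i$ is the element of $[-\al,1]$ nearest to $-y_i/\delta$. The value at any $\vz\in[-\al,1]^n$ exceeds it by at least $\frac\delta2\|\vz-\vx\|^2$. Since $\ip{\vd}{\vz-\vx}+\frac\delta2\|\vz-\vx\|^2\ge-\|\vd\|^2/(2\delta)$, every $\vd\in\RR^n$ satisfies
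\begin{equation}\label{eq:smooth}
\Phi_\delta(\vy+\vd)\ge\Phi_\delta(\vy)+\ip{\vd}{\vx}-\|\vd\|^2/(2\delta).
\end{equation}

Let the numerators and denominators of the values of $f$ have at most $L$ bits, and put $M:=2^{2L+1}$. Distinct values of $f$ then differ by at least $1/M$ and at most $M$, so the entries of greedy vectors are at most $M/\al$ in absolute value.

\medskip\noindent
{\bf Algorithm.} Let $Q:=\lceil32n^2M^2/(\al\kappa)\rceil$. Keep a list of chains $C_1,\dots,C_Q$, storing each run of equal chains once, together with its length. Start with $Q$ copies of any chain and with $\delta:=M/\al$, and repeat the following round.

Let $\vy:=\frac1Q\sum_{\ell}\vg_{C_\ell}$, let $\vx$ attain $\Phi_\delta(\vy)$, and take $\vw$ and $C_1',\dots,C_Q'$ from Lemma~\ref{lem:sort}. Write $\vd_k:=\frac1Q\sum_{\ell\le k}(\vg_{C'_\ell}-\vg_{C_\ell})$, so that $\vd_0=\mathbf 0$.
\begin{itemize}
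\item[(a)] If $\|\vd_Q\|\ge\kappa\delta/2$, find by bisection a $k$ with $\|\vd_{k-1}\|<\kappa\delta/2\le\|\vd_k\|$, and replace $C_1,\dots,C_k$ by $C'_1,\dots,C'_k$.
\item[(b)] Otherwise, output $\vw$ and stop if $4n\delta<1/M$, and halve $\delta$ if not.
\end{itemize}

\begin{proposition}\label{prop:alg}
The algorithm outputs a minimiser of $f$ in time polynomial in $n$ and $L$.
\end{proposition}

\begin{proof}
{\bf Case (a):} We always have $\delta\ge1/(8nM)$, so the choice of $Q$ gives $\|\vd_k-\vd_{k-1}\|\le2nM/(\al Q)\le\kappa\delta/2$. Hence $\kappa\delta/2\le\|\vd_k\|\le\kappa\delta$. Also $\ip{\vd_k}{\vx}\ge\kappa\|\vd_k\|$, by \eqref{eq:angle} and the triangle inequality. The round adds $\vd_k$ to $\vy$, so by \eqref{eq:smooth} it raises $\Phi_\delta(\vy)$ by at least $\kappa\|\vd_k\|/2\ge\kappa^2\delta/4$.

{\bf Case (b):} Every $C'_\ell$ contains $\vw$, so $f(\vw)=\ip{\vy+\vd_Q}{\vw}\le\ip{\vy}{\vw}+n\delta$. If $w_i\ne x_i$, then $-\al<x_i<1$ and so $|y_i|=\delta|x_i|\le\delta$. Thus $\ip{\vy}{\vw}\le\ip{\vy}{\vx}+2n\delta$, and with \eqref{eq:upper} we get
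\begin{equation}\label{eq:gap}
f^*\le f(\vw)\le\Phi_\delta(\vy)+3n\delta\le f^*+4n\delta .
\end{equation}
In particular, the output satisfies $f(\vw)<f^*+1/M$ and is a minimiser.

{\bf Running time:} Whenever $\delta$ receives a new value, $\Phi_\delta(\vy)\ge f^*-7n\delta$ holds. At the start this is because $\Phi_\delta(\vy)\ge-n\delta$ and $f^*\le0$. Later it follows from \eqref{eq:gap} and $\Phi_{\delta/2}\ge\Phi_\delta-n\delta/4$. By \eqref{eq:upper} and Case (a), each value of $\delta$ therefore lasts for $O(n/\kappa^2)$ rounds. There are $O(\log(nM/\al))$ values of $\delta$, so the number of rounds is polynomial.

A round splits at most one run of the list, so the number of runs stays polynomial. Consequently $\vy$ and each $\vd_k$ are combinations of polynomially many greedy vectors, with coefficients in $[-1,1]$ that are multiples of $1/Q$. All numbers thus have polynomial length, and a round, which sorts one chain per run, takes polynomial time.
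\end{proof}

\subsection{Counting Arithmetic Operations}\label{sec:arith}

For a bound independent of $L$ we quote two general results, neither of which concerns submodularity.

\begin{itemize}
\item[(E)] \cite[Theorem 6.4.1]{GLS88} Let $P\subseteq\{0,1\}^m$ have at most one element. Suppose that an oracle, asked about $\vz\in\QQ^m$, either confirms $\vz\in P$ or returns a rational $\vr\ne\mathbf 0$, of length polynomial in that of $\vz$, with $\ip{\vr}{\vp-\vz}<0$ for all $\vp\in P$. Then a deterministic algorithm decides in time polynomial in $m$ whether $P$ is empty.
\item[(R)] \cite{FrankTardos} Given a vector $\vr$ with $m$ entries and a positive integer $N$, one can find an integer vector $\bar\vr$ such that $\ip{\bar\vr}{\vb}$ and $\ip{\vr}{\vb}$ have the same sign for all integer vectors $\vb$ with $\sum_i|b_i|<N$. The length of $\bar\vr$ and the number of arithmetic operations are polynomial in $m$ and $\log N$.
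\end{itemize}
Result (R) is stated in \cite{FrankTardos} for rational $\vr$. The procedure uses $\vr$ only in arithmetic operations and comparisons and works unchanged for real $\vr$, which matters only if $\al$ is irrational. The way we apply (E) follows Mizutani \cite[Lemma 3.6]{Mizutani}.

\begin{proposition}
A minimiser of $f$ can be found with a number of oracle calls and arithmetic operations that is polynomial in $n$ alone.
\end{proposition}

\begin{proof}
Define $\pi:\RR^{2n}\to\RR^n$ by $\pi(\mathbf u,\mathbf v):=\mathbf u-\al\mathbf v$, and run (E) with $m=2n$. Answer a query $\vz\notin[0,1]^{2n}$ with the outer normal of a violated facet of the cube. For any other query, let $\vx:=\pi(\vz)$ and take a chain $C$ whose keys $t_1,\dots,t_n$ are the $\tau_i$ in non-increasing order. With $t_0:=1$, the point $\vx=\sum_{j=0}^n(t_j-t_{j+1})\vc_j$ is a convex combination of the elements of $C$. Record these elements. If $\vg_C=\mathbf 0$, stop, as $\mathbf 0$ is a minimiser by Lemma~\ref{lem:greedy}. Otherwise answer with the vector that (R) produces from $\vr=(\vg_C,-\al\vg_C)$ and $N=2nq+1$, where $q$ is the least common denominator of $\vz$.

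These answers are valid for $P=\emptyset$, so (E) reports emptiness after polynomially many steps. Choose $\vp\in\{0,1\}^{2n}$ such that $\pi(\vp)$ minimises $f$. If no recorded element were a minimiser, Lemma~\ref{lem:greedy} would give
$$\ip{\vr}{\vp}=\ip{\vg_C}{\pi(\vp)}\le f^*<\min_{\vc\in C}f(\vc)\le\ip{\vg_C}{\vx}=\ip{\vr}{\vz}$$
for every query in the cube. By (R) with $\vb=q(\vp-\vz)$, all our answers would then be valid for $P=\{\vp\}$ as well, contradicting the report. So the best recorded element is a minimiser.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Cunningham}
Cunningham, W.H.: On submodular function minimization.
\newblock Combinatorica \textbf{5}, 185--192, 1985.

\bibitem{Edmonds}
Edmonds, J.: Submodular functions, matroids, and certain polyhedra.
\newblock In {\em Combinatorial Structures and Their Applications}, pages 69--87. Gordon and Breach, 1970.

\bibitem{FrankTardos}
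Frank, A. and Tardos, \'E.: An application of simultaneous Diophantine approximation in combinatorial optimization.
\newblock Combinatorica \textbf{7}, 49--65, 1987.

\bibitem{FI}
Fujishige, S. and Iwata, S.: Bisubmodular function minimization.
\newblock SIAM J. Discrete Math. \textbf{19}, 1065--1073, 2006.

\bibitem{FT}
Fujishige, S. and Tanigawa, S.: Polynomial combinatorial algorithms for skew-bisubmodular function minimization.
\newblock Mathematical Programming \textbf{171}, 87--114, 2018.

\bibitem{FTY}
Fujishige, S., Tanigawa, S., and Yoshida, Y.: Generalized skew bisubmodularity: A characterization and a min-max theorem.
\newblock Discrete Optimization \textbf{12}, 1--9, 2014.

\bibitem{GLS81}
Gr\"otschel, M., Lov\'asz, L., and Schrijver, A.: The ellipsoid method and its consequences in combinatorial optimization.
\newblock Combinatorica \textbf{1}, 169--197, 1981.

\bibitem{GLS88}
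Gr\"otschel, M., Lov\'asz, L., and Schrijver, A.: Geometric Algorithms and Combinatorial Optimization.
\newblock Springer, 1988.

\bibitem{HK}
Huber, A. and Krokhin, A.: Oracle tractability of skew bisubmodular functions.
\newblock SIAM J. Discrete Math. \textbf{28}, 1828--1837, 2014. arXiv:1308.6505.

\bibitem{HKP}
Huber, A., Krokhin, A., and Powell, R.: Skew bisubmodularity and valued CSPs.
\newblock SIAM J. Comput. \textbf{43}, 1064--1084, 2014.

\bibitem{IFF}
Iwata, S., Fleischer, L., and Fujishige, S.: A combinatorial strongly polynomial algorithm for minimizing submodular functions.
\newblock J. ACM \textbf{48}, 761--777, 2001.

\bibitem{IO}
Iwata, S. and Orlin, J.B.: A simple combinatorial algorithm for submodular function minimization.
\newblock In {\em Proceedings of SODA'09}, pages 1230--1237, 2009.

\bibitem{Kolmogorov}
Kolmogorov, V.: Generalized roof duality and bisubmodular functions.
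\newblock Discrete Appl. Math. \textbf{160}, 416--426, 2012.

\bibitem{Mizutani}
Mizutani, R.: A polynomial time algorithm for minimizing submodular functions on modular lattices.
\newblock arXiv:2612.47210, 2026.

\bibitem{Nesterov}
Nesterov, Yu.: Smooth minimization of non-smooth functions.
\newblock Mathematical Programming \textbf{103}, 127--152, 2005.

\bibitem{Qi}
Qi, L.: Directed submodularity, ditroids and directed submodular flows.
\newblock Mathematical Programming \textbf{42}, 579--599, 1988.

\end{thebibliography}
\end{document}
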